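# Exact parameter conditions for the Dong–Lu hybrid algorithm and its sharp residual exponent on the whole space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-mapping of a closed convex subset $C$ of a real Hilbert space $H$, with a fixed point. Dong and Lu proved that their hybrid algorithm converges strongly to the fixed point nearest to the initial point when $\alpha_n\le\sigma<1/2$. We show that the iterates converge strongly for every $\{\alpha_n\}\subset[0,1)$. The limit is the nearest fixed point for all such $T$ if and only if $\Lambda_N=\sum_{n<N}(1-\alpha_n)\to\infty$. In that case the smallest residual up to step $N$ is $O(\Lambda_N^{-1/3})$, and it is $O(\Lambda_N^{-2/5})$ if $C=H$, uniformly in the parameters. The exponent $2/5$ in this uniform estimate is optimal, even in $\mathbb R^3$. We also determine the exact, strictly stronger, parameter condition for quasi-nonexpansive mappings with $I-T$ demiclosed at zero.

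**MSC:** 47H09; 47J26; 65J15

**Keywords:** nonexpansive mapping; hybrid algorithm; strong convergence; rate of convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection onto $K$. A mapping $T:C\to C$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. It is *quasi-nonexpansive* if its fixed point set $\mathrm{Fix}(T)$ is nonempty and this inequality holds whenever $y\in\mathrm{Fix}(T)$.

Mann's iteration [1] for a nonexpansive mapping may fail to converge in norm [2]. Hybrid methods, which go back to Haugazeau [3] (see also [4]), restore norm convergence by projecting the initial point onto outer approximations of $\mathrm{Fix}(T)$. The best known of them is due to Nakajo and Takahashi [5].

**Algorithm 1**
$$
\begin{cases}
x_0\in C,\quad y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
C_n=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\\
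Q_n=\{z\in C:\langle x_n-z,x_n-x_0\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases}
$$

Building on an idea of Malitsky and Semenov [6], Dong and Lu [7] replaced $y_n$ by a running average of the values of $T$.

**Algorithm 2**
$$
\begin{cases}
x_0,z_0\in C,\quad z_{n+1}=\alpha_nz_n+(1-\alpha_n)Tx_n,\\
C_n=\{z\in C:\|z_{n+1}-z\|^2\le\alpha_n\|z_n-z\|^2+(1-\alpha_n)\|x_n-z\|^2\},\\
Q_n=\{z\in C:\langle x_n-z,x_n-x_0\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases}
$$

Their main result [7, Theorem 3.1] states that $x_n$ and $z_n$ converge strongly to $P_{\mathrm{Fix}(T)}x_0$ if $T$ is nonexpansive, $\mathrm{Fix}(T)\ne\emptyset$ and $\alpha_n\le\sigma<1/2$. It gives no rate. Related schemes were later studied for two nonexpansive mappings [8] and for a quasi-nonexpansive mapping [9]. Pang [10] obtained rates for Haugazeau's algorithm under a linear metric inequality. We assume no such error bound.

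We analyze Algorithm 2 for arbitrary $\{\alpha_n\}\subset[0,1)$. (A step with $\alpha_n=1$ changes nothing and can be deleted.) Put
$$\lambda_n=1-\alpha_n,\qquad \Lambda_N=\sum_{n<N}\lambda_n .$$
For nonexpansive $T$ with a fixed point, we prove that both sequences always converge strongly. The condition $\Lambda_N\to\infty$ is exactly what guarantees that the limit is $P_{\mathrm{Fix}(T)}x_0$. We bound the smallest residual by $O(\Lambda_N^{-1/3})$ in general and by $O(\Lambda_N^{-2/5})$ when $C=H$, the case implemented in [7]. The exponent $2/5$ is optimal among bounds that are uniform in the parameters. This optimality concerns Algorithm 2 only; Halpern's iteration, for instance, has residual $O(1/n)$ [11].

The argument of [7] rests on $\sum\|x_{n+1}-x_n\|^2<\infty$. When $\alpha_n\to1$, the average $z_n$ has a long memory, and we must also control the oscillation of $x_n$ over long periods. We do this by estimating the angle between each step and the direction to Browder's approximating curve [12]. Here nonexpansiveness is essential: for quasi-nonexpansive mappings with $I-T$ demiclosed at zero, we show that the exact condition is strictly stronger.

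Section 2 collects the tools. Section 3 contains the convergence theorems, and Section 4 the examples that establish their sharpness.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The mapping $I-T$ is *demiclosed at zero* if $u_k\rightharpoonup u$ and $u_k-Tu_k\to0$ imply $Tu=u$. This holds for every nonexpansive $T$ [13]. The fixed point set of a quasi-nonexpansive mapping is closed and convex [14].

After a translation we assume that $x_0=0$. We put $q=P_{\mathrm{Fix}(T)}x_0$ and $d=\|q-x_0\|$.

**Lemma 2.1** (see [14]) *Let $K$ be closed and convex and $z\in K$. Then $z=P_K0$ if and only if $\langle z,y-z\rangle\ge0$ for all $y\in K$. If $K$ is a finite intersection of half-spaces, this holds if and only if $z$ is a nonnegative combination of inner normals of the half-spaces whose boundaries contain $z$.*

**Lemma 2.2** (Kirszbraun [15]) *A nonexpansive mapping from a subset of $\mathbb R^3$ into $\mathbb R^3$ has a nonexpansive extension to $\mathbb R^3$.*

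**Lemma 2.3** *Let $T$ be nonexpansive with $\mathrm{Fix}(T)\neq\emptyset$. For $t\in(0,1]$ there is a unique $b(t)\in C$ with $b(t)=(1-t)Tb(t)$, and $b(t)\to q$ as $t\to0$. Moreover,*
$$\|Tb(t)\|\le2d,\qquad \|b(t)-b(t')\|\le2d\log(t/t')\quad(0<t'\le t\le1).$$

*Proof* The first assertion is Browder's theorem [12]. From $\|b(t)-q\|\le td+(1-t)\|b(t)-q\|$ we get $\|b(t)-q\|\le d$, so $\|Tb(t)\|\le2d$. The identity
$$b(t)-b(t')=(1-t)(Tb(t)-Tb(t'))-(t-t')Tb(t')$$
then gives $\|b(t)-b(t')\|\le2d(1-t'/t)\le2d\log(t/t')$. □

For Algorithm 2 we use the notation
$$r_n=\|x_n-Tx_n\|,\quad e_n=\|z_n-Tx_n\|,\quad s_n=\|x_{n+1}-x_n\|,\quad \rho_n=\|x_n\|,\quad\Delta_n=\rho_{n+1}^2-\rho_n^2.$$
Expanding $\|z_{n+1}-z\|^2$ and dividing by $\lambda_n$ shows that
$$
\begin{aligned}
C_n&=\{z\in C:\|Tx_n-z\|^2\le\|x_n-z\|^2+\alpha_ne_n^2\}\\
&=\{z\in C:2\langle x_n-Tx_n,x_n-z\rangle\ge r_n^2-\alpha_ne_n^2\}.
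\end{aligned}\tag{1}
$$
With $A_{m,n}=\alpha_m\cdots\alpha_{n-1}$ and $A_{n,n}=1$, we have
$$z_n=A_{m,n}z_m+\sum_{k=m}^{n-1}\lambda_kA_{k+1,n}Tx_k\qquad(m\le n).\tag{2}$$
This is a convex combination, since $\lambda_kA_{k+1,n}=A_{k+1,n}-A_{k,n}$.

The next lemma consists of standard arguments for hybrid methods [4, 5, 7].

**Lemma 2.4** *Let $T$ be quasi-nonexpansive. Then Algorithm 2 is well defined, and the following hold.*

(a) *If $y\in C$ and $\|Tx_k-y\|\le\|x_k-y\|$ for all $k<n$, then $y\in Q_n$.*

(b) *$\|x_n-q\|^2\le d^2-\rho_n^2$, $\;s_n^2\le\Delta_n$, $\;\sum_n\Delta_n\le d^2$, $\;r_n\le2d$, and $r_n\le e_n+2s_n$.*

(c) *If $I-T$ is demiclosed at zero and $\inf_nr_n=0$, then $x_n\to q$.*

(d) *If $Tx_n\to y$, then $\{z_n\}$ converges strongly. Its limit is $y$ if $\sum\lambda_n=\infty$.*

*Proof* (a) We have $Q_0=C$, and $C_k\cap Q_k\subset Q_{k+1}$ by Lemma 2.1. By (1), $y\in C_k$ for $k<n$, so induction gives the claim. Applied to fixed points, the same induction shows that every $C_n\cap Q_n$ is nonempty.

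(b) The first three statements follow from $q,x_{n+1}\in Q_n$. Next, $r_n\le2\|x_n-q\|\le2d$. Finally, $x_{n+1}\in C_n$ gives $\|Tx_n-x_{n+1}\|\le s_n+e_n$.

(c) Choose indices $n_j$, not necessarily distinct, with $r_{n_j}\to0$ and $x_{n_j}\rightharpoonup u$. Then $u\in\mathrm{Fix}(T)$, so $d\le\|u\|\le\lim\rho_n$. Now apply (b).

(d) If $\sum\lambda_n=\infty$, then $A_{m,n}\to0$ for each $m$, and (2) applies. Otherwise $\sum\|z_{n+1}-z_n\|=\sum\lambda_ne_n<\infty$, because $\{e_n\}$ is bounded. □

## 3 Algorithm and its convergence

We begin with the main theorem.

**Theorem 3.1** *Let $T:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, and let $\{\alpha_n\}\subset[0,1)$ be arbitrary. Put $d=\mathrm{dist}(x_0,\mathrm{Fix}(T))$ and $e_0=\|z_0-Tx_0\|$. The sequences generated by Algorithm 2 have the following properties.*

(i) *Both $\{x_n\}$ and $\{z_n\}$ converge strongly.*

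(ii) *If $\sum(1-\alpha_n)=\infty$, both limits equal $P_{\mathrm{Fix}(T)}x_0$.*

(iii) *For every $N\ge1$,*
$$\min_{n\le N}\|x_n-Tx_n\|\le\max\Big\{\frac{4e_0}{\Lambda_N},\ \frac{32d}{\Lambda_N^{1/3}}\Big\}.\tag{3}$$
*If $C=H$, then*
$$\min_{n\le N}\|x_n-Tx_n\|\le\max\Big\{\frac{4e_0}{\Lambda_N},\ \frac{20d}{\Lambda_N^{2/5}}\Big\}.\tag{4}$$

Example 4.1 shows that the condition in (ii) is necessary, and Example 4.2 shows that (4) is sharp up to the constants.

*Proof* In Steps 1–4 we assume that $r_n\ge\varepsilon>0$ for all $n\le N$. By Lemma 2.4(b), $\varepsilon\le2d$ and $\rho_n<d$ for $n\le N$. Put
$$\gamma=\frac18\sqrt{\frac\varepsilon d}<\frac15,\qquad L=\begin{cases}2,&C=H,\\ 5/\gamma,&C\ne H.\end{cases}$$

*Step 1. Comparison points.* The function $t\mapsto\|b(t)\|$ is continuous, vanishes at $t=1$ and tends to $d$ as $t\to0$. For $n\le N$, let $t_n$ be the largest $t$ with $\|b(t)\|=\rho_n$. Then $t_0=1$, and $\{t_n\}$ is nonincreasing by the intermediate value theorem. Put
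$$b_n=b(t_n),\qquad D_n=\|x_n-b_n\|.$$

Suppose that $\rho_n>0$. Then $t_n<1$ and $Tb_n=(1+\kappa)b_n$, where $\kappa=t_n/(1-t_n)$. For $k<n$ we have $\|x_k\|\le\|b_n\|$, and hence
$$\|x_k-Tb_n\|^2=\|x_k-b_n\|^2+2\kappa\langle b_n,b_n-x_k\rangle+\kappa^2\rho_n^2\ge\|Tx_k-Tb_n\|^2.$$
By Lemma 2.4(a), $Tb_n\in Q_n$, that is, $\langle x_n,b_n\rangle\ge(1-t_n)\rho_n^2$. Therefore
$$D_n^2\le2t_n\rho_n^2,\tag{5}$$
which is also true if $\rho_n=0$. In particular,
$$\varepsilon\le r_N\le2D_N+t_N\|Tb_N\|\le5d\sqrt{t_N}.$$
Lemma 2.3 now yields
$$\sum_{n<N}\|b_{n+1}-b_n\|\le2d\log\frac1{t_N}\le4d\log\frac{5d}\varepsilon\le\frac{8d^2}\varepsilon.\tag{6}$$

*Step 2. A descent inequality.* We claim that
$$\|x_{n+1}-b_n\|^2\le D_n^2-\gamma D_ns_n+L\Delta_n\qquad(n<N).\tag{7}$$
This is clear if $D_n=0$ or $s_n=0$. Assume that both are positive, so that $\rho_n>0$, and drop the index $n$. Set
$$v=x_{n+1}-x,\qquad m=\langle x,v\rangle\ge0,\qquad\theta=\frac{D^2}{2\rho^2},\qquad p=(1-\theta)x-b.$$
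Then $\Delta=s^2+2m$, and $\theta\le t<1$ by (5). Since $\|x\|=\|b\|$, the vector $p$ is the component of $x-b$ orthogonal to $x$. Thus
$$\|x_{n+1}-b\|^2=D^2+s^2+2\theta m+2\langle v,p\rangle\le D^2+\Delta+2\langle v,p\rangle.\tag{8}$$

Put
$$E=(x-Tx)-(b-Tb),\qquad g=\|E\|,\qquad G=E+\kappa(x-b),\qquad\Gamma=g+\kappa D.$$
Then $x-Tx=E-\kappa b=G-\kappa x$ and $\|G\|\le\Gamma$. Nonexpansiveness says that $\|x-b-E\|\le D$, that is, $\langle E,x-b\rangle\ge g^2/2$. Using $g\theta\rho\le g^2/4+\theta D^2/2$ and $\theta(1+\kappa)\le\kappa$, we obtain
$$\langle G,p\rangle\ge\frac{g^2}2-g\theta\rho+\kappa D^2\Big(1-\frac\theta2\Big)\ge\frac{g^2}4+\frac{\kappa D^2}2.$$

We have $\varepsilon\le g+\kappa\rho$. If $\kappa\rho\ge\varepsilon/2$, then $4\gamma\le\sqrt\kappa$. If $\kappa\rho<\varepsilon/2$, then $g\ge\varepsilon/2$ and $D^2\le2\kappa\rho^2\le\varepsilon d$ by (5), so $4\gamma D\le g$. In both cases $4\gamma gD\le g^2+\kappa D^2$. Since $4\gamma\le1$, this gives $4\gamma D\Gamma\le g^2+2\kappa D^2$, and hence the angle estimate
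$$\langle x-Tx,p\rangle=\langle G,p\rangle\ge\gamma D\Gamma.\tag{9}$$

Suppose first that $C=H$. By (1) and Lemma 2.1, $v$ is the sum of a multiple of $x$ and of $-\beta G$, for some $\beta\ge0$. Splitting $v$ into its components along $x$ and orthogonal to $x$ gives $s\le m/\rho+\beta\Gamma$. As $\gamma D/\rho\le\sqrt2\gamma\le1/4$, we get from (9)
$$2\langle v,p\rangle=-2\beta\langle G,p\rangle\le-2\gamma D(s-m/\rho)\le-\gamma Ds+\Delta.$$
Together with (8), this proves (7) with $L=2$.

Now let $C$ be arbitrary. If $\Delta\ge\gamma Ds/2$, then
$$2\langle v,p\rangle\le2Ds\le-\gamma Ds+(4/\gamma+2)\Delta,$$
and (7) follows from (8) with $L=5/\gamma$.

If $\Delta<\gamma Ds/2$, then $m\le Ds$ and $\tau:=2s/(\gamma D)<1$. Consider $y=x-\tau p$. The point
$$x-\frac p{1-\theta}=\frac b{1-\theta}$$
lies on the segment $[b,Tb]\subset C$, so $y\in C$. Since $p\perp x$, we have $y\in Q_n$. Moreover, by (9),
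$$\langle x-Tx,x-x_{n+1}\rangle=-\langle G,v\rangle+\kappa m\le2\Gamma s=\tau\gamma D\Gamma\le\langle x-Tx,x-y\rangle.$$
Thus $y\in C_n$ by (1). Lemma 2.1 gives
$$0\le\langle x_{n+1},y-x_{n+1}\rangle=-m-s^2-\tau\langle v,p\rangle.$$
Hence $2\langle v,p\rangle\le-2s^2/\tau=-\gamma Ds$, and (7) again follows from (8).

*Step 3. The oscillation of $\{x_n\}$.* Let $a=\varepsilon/8$ and $V_n=(D_n^2+a^2)^{1/2}$. By (7), the triangle inequality and the concavity of the square root,
$$V_{n+1}\le V_n-\frac{\gamma D_ns_n}{2V_n}+\frac{L\Delta_n}{2a}+\|b_{n+1}-b_n\|.$$
We have $V_0=a\le V_N$, and $D_n/V_n\ge1/\sqrt2$ whenever $D_n\ge a$. Summing and using (6), we find
$$\sum_{n<N,\ D_n\ge a}s_n\le\frac{2\sqrt2}\gamma(4L+8)\frac{d^2}\varepsilon\le\frac{23Ld^2}{\gamma\varepsilon}.$$
Define
$$\mu_n=s_n\mathbf 1_{\{D_n\ge a\}}+\|b_{n+1}-b_n\|+\frac{\Delta_n}{4a}.$$
These numbers do not depend on $N$. Since $L/\gamma\ge10$,
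$$\sum_{n<N}\mu_n\le\frac{24Ld^2}{\gamma\varepsilon}.\tag{10}$$

We claim that
$$\|x_j-x_i\|\le3a+\sum_{n=i}^{j-1}\mu_n\qquad(0\le i<j\le N).\tag{11}$$
This is the triangle inequality if $D_n\ge a$ for all $n\in[i,j)$. Otherwise let $i'$ and $j'$ be the first and last indices in $[i,j)$ with $D_n<a$. Then
$$\|x_{j'}-x_{i'}\|\le2a+\sum_{n=i'}^{j'-1}\|b_{n+1}-b_n\|,\qquad s_{j'}\le a+\frac{\Delta_{j'}}{4a}.$$
Each remaining step, before $i'$ or after $j'$, has length at most $\mu_n$. This proves (11).

*Step 4. The bound on $\Lambda_N$.* In (2) with $m=0$, write $z_0=(z_0-Tx_0)+Tx_0$ and subtract $Tx_n$. Estimate each $\|Tx_k-Tx_n\|$ by (11). The total weight of the terms with $k\le j$ is $A_{j+1,n}$, so
$$e_n\le A_{0,n}e_0+3a+\sum_{j<n}A_{j+1,n}\mu_j\qquad(n\le N).$$
Since $\lambda_nA_{k,n}=A_{k,n}-A_{k,n+1}$, we have $\sum_{n\ge k}\lambda_nA_{k,n}\le1$. Also, by Lemma 2.4(b),
$$\varepsilon\le r_n\le e_n+2s_n\le e_n+a+\Delta_n/a.$$
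Multiplying by $\lambda_n$ and summing over $n<N$ gives
$$\varepsilon\Lambda_N\le e_0+4a\Lambda_N+\sum_{j<N}\mu_j+\frac{d^2}a.$$
By (10) and $a=\varepsilon/8$,
$$\Lambda_N\le\frac{2e_0}\varepsilon+\frac{50L}\gamma\Big(\frac d\varepsilon\Big)^2.\tag{12}$$

*Step 5. Conclusion.* To prove (iii), take $\varepsilon=\min_{n\le N}r_n$, which we may assume positive. The last term of (12) equals $800(d/\varepsilon)^{5/2}$ if $C=H$, and $16000(d/\varepsilon)^3$ otherwise. One of the two terms on the right of (12) is at least $\Lambda_N/2$. Since $1600^{2/5}<20$ and $32000^{1/3}<32$, we obtain (4) for $C=H$ and (3) for $C\ne H$. As $\varepsilon\le 2d$, we have $800(d/\varepsilon)^{5/2}\le16000(d/\varepsilon)^3$, so (3) also holds for $C=H$.

If $\Lambda_N\to\infty$, then $\inf r_n=0$ by (iii), and Lemma 2.4(c), (d) give (ii).

For (i), it suffices by Lemma 2.4(d) to show that $\{x_n\}$ converges. If $\inf r_n=0$, this is Lemma 2.4(c). Otherwise, for each $\varepsilon\in(0,\inf r_n]$, the estimates (10) and (11) hold for every $N$. Then $\sum\mu_n<\infty$ and $\limsup_{i,j\to\infty}\|x_j-x_i\|\le3\varepsilon/8$. Hence $\{x_n\}$ is a Cauchy sequence. □

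**Remark 3.1** For $C\ne H$, the exponent $2/5$ is available by running Algorithm 2 on $H$ with the mapping $TP_C$. Indeed, $\mathrm{Fix}(TP_C)=\mathrm{Fix}(T)$ and $\|P_Cx-TP_Cx\|\le\|x-TP_Cx\|$. For the unmodified algorithm on general sets $C$, our results place the best uniform exponent in $[1/3,2/5]$. We have not determined it.

**Remark 3.2** If $\alpha_n\le\sigma<1$, then $e_{n+1}\le\sigma e_n+s_n$, and Lemma 2.4(b) gives
$$\Big(\sum r_n^2\Big)^{1/2}\le\frac{e_0+d}{1-\sigma}+2d.$$
In this range the exponent is therefore at least $1/2$, with a constant depending on $\sigma$. The loss in (4) is caused by parameters close to $1$.

For quasi-nonexpansive mappings, the divergence of $\sum\lambda_n$ has to be replaced by a condition on blocks of consecutive parameters.

**Theorem 3.2** *For $\{\alpha_n\}\subset[0,1)$ the following are equivalent.*

(a) *For all $H$, $C$, $x_0$, $z_0$ and every quasi-nonexpansive $T:C\to C$ with $I-T$ demiclosed at zero, both sequences of Algorithm 2 converge strongly to $P_{\mathrm{Fix}(T)}x_0$.*

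(b) *For every $\eta\in(0,1)$ there are pairwise disjoint finite intervals of indices $I_1,I_2,\dots$ such that*
$$\prod_{k\in I_j}\alpha_k\le\eta\quad\text{for all }j,\qquad\sum_j\frac1{|I_j|}=\infty.$$

*If* (b) *fails, then* (a) *fails for a continuous mapping with $C=H$.*

*Proof* The necessity of (b) and the last assertion are proved in Examples 4.1 and 4.3.

Assume (b). Then $\sum\lambda_n=\infty$, because $\sum_{k\in I_j}\lambda_k\ge1-\eta$ for every $j$. Fix $\eta\le1/2$. The sequences $\{x_n\}$, $\{Tx_n\}$, $\{z_n\}$ are bounded, and the constants in $O(\cdot)$ below depend only on their bounds.

Since $\sum s_k^2<\infty$ and $\sum1/|I_j|=\infty$, one of the intervals, say $I=\{m,\dots,n-1\}$, satisfies $|I|\sum_{k\in I}s_k^2\le\eta^2$. Thus $\sum_{k\in I}s_k\le\eta$ and $A_{m,n}\le\eta$. From $x_{k+1}\in C_k$ we get
$$\|z_{k+1}-x_{k+1}\|^2\le\alpha_k(\|z_k-x_k\|+s_k)^2+\lambda_ks_k^2\le(\sqrt{\alpha_k}\,\|z_k-x_k\|+s_k)^2.$$
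Iterating over $I$ gives $\|z_n-x_n\|=O(\sqrt\eta)$.

For $k\in I$, quasi-nonexpansiveness gives
$$\tfrac12r_k^2\le\langle x_k-Tx_k,x_k-q\rangle=\langle x_k-Tx_k,x_n-q\rangle+O(\eta).$$
Multiply by $\lambda_kA_{k+1,n}$ and sum over $I$. By (2),
$$\tfrac12(1-\eta)\min_{k\in I}r_k^2\le\langle x_n-z_n,x_n-q\rangle+O(\eta)=O(\sqrt\eta).$$
Hence $\inf r_k=0$. By Lemma 2.4(c), $x_n\to q$. Then $Tx_n\to q$, and $z_n\to q$ by Lemma 2.4(d). □

**Remark 3.3** Let $\alpha_n=1-(n+1)^{-p}$ with $p\ge0$. Convergence to the nearest fixed point is guaranteed for nonexpansive mappings exactly when $p\le1$. For the class in Theorem 3.2 it is guaranteed exactly when $p\le1/2$.

Indeed, if $p\le1/2$, the intervals $[K^2j^2,K^2(j+1)^2)$ satisfy (b) for a large integer $K$. Conversely, $\prod_{k\in I}\alpha_k\le1/2$ implies $1/|I|\le4\sum_{k\in I}\lambda_k^2$ by the Cauchy–Schwarz inequality, so (b) forces $\sum\lambda_k^2=\infty$.

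## 4 Examples

In all three examples $C=H$ and $x_0=z_0=0$.

**Example 4.1** *If $\sum\lambda_n<\infty$, there is a nonexpansive $T:\mathbb R\to\mathbb R$ with a fixed point for which neither limit in Theorem 3.1(i) is a fixed point.*

*Proof* Put $M=1+\sum\lambda_n$ and $Tx=\min\{x+1,M\}$, so that $\mathrm{Fix}(T)=\{M\}$. Suppose that $0\le x_n\le z_n\le\Lambda_n$, which is true for $n=0$. Then $Tx_n=x_n+1$, and so $x_n\le z_{n+1}\le z_n+\lambda_n$. Hence $z_{n+1}$ belongs to the interval $C_n\cap Q_n$, and $0\le x_{n+1}\le z_{n+1}\le\Lambda_{n+1}$. By induction, both sequences stay in $[0,M-1]$. □

In the next example, the iterates climb a thin cylinder while winding around it many times.

**Example 4.2** *For every sufficiently small $\varepsilon>0$ there are a nonexpansive $T:\mathbb R^3\to\mathbb R^3$ with a fixed point, parameters $\alpha_n\in[0,1)$ and an integer $N$ such that $d\le3$, $e_0\le3$, and*
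$$\min_{n\le N}r_n\ge\varepsilon,\qquad\Lambda_N\ge\tfrac1{50}\,\varepsilon^{-5/2}.$$
*In particular, $\min_{n\le N}r_n\ge\frac15\Lambda_N^{-2/5}$ with $\Lambda_N$ arbitrarily large. Thus no exponent larger than $2/5$ is possible in* (4)*, whatever the constants.*

*Proof* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and put
$$\omega=\tfrac12\sqrt\varepsilon,\qquad R=4\varepsilon,\qquad U(w,h)=(e^{i\omega}w,h),\qquad Sx=Ux+(0,\varepsilon).$$
All asymptotic estimates below are uniform as $\varepsilon\to0$. On the cylinder $|w|=R$, the number $r=\|Sx-x\|$ is constant, and $\varepsilon\le r=(1+o(1))\varepsilon$.

*The orbit.* For $x=(w,h)$ on the cylinder with $1\le h\le3$, set
$$\nu=\frac{\langle Sx-x,x\rangle}{\|x\|^2}=\frac{\varepsilon h-R^2(1-\cos\omega)}{h^2+R^2},\qquad\zeta=e^{i\omega}-1-\nu,$$
$$G(x)=Sx-x-\nu x=(\zeta w,\ \varepsilon-\nu h).$$
Then $G(x)\perp x$ and $0<\varepsilon-\nu h=O(\varepsilon^3)$. Moreover $d\nu/dh=O(\varepsilon)$, $\zeta=(1+o(1))i\omega$, and $\|G(x)\|=(1+o(1))\omega R$. The number
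$$\beta=-\frac{2\operatorname{Re}\zeta}{|\zeta|^2}=1+\frac8h+o(1)$$
satisfies $|1+\beta\zeta|=1$, and it lies in $[4,10]$ when $h\le2$.

Start from $p_1=(R,1)$ and define $p_{k+1}=p_k+\beta_kG_k$, where the subscript $k$ means evaluation at $p_k$. Stop at the first $K$ for which the height $h_K$ of $p_K$ is at least $2$. All $p_k$ lie on the cylinder. With $\ell_k=\|p_{k+1}-p_k\|$, we have
$$3\omega R\le\ell_k\le11\omega R,\qquad h_{k+1}^2=h_k^2+\ell_k^2.$$
Hence $K$ is finite, $h_K=2+o(1)$ and $\sum_{k<K}\ell_k^2\ge3$. It follows that
$$\sum_{k<K}\ell_k\ge\frac3{11\omega R}=\frac3{22}\varepsilon^{-3/2}.\tag{13}$$

*The mapping.* Define $T0=2p_1$, $Tp_k=Sp_k$ for $k\le K$, and $T(0,3)=(0,3)$. The mapping $S$ is an isometry, and the distances to $(0,3)$ clearly do not increase. For the remaining pairs $(0,p_k)$,
$$\|p_k\|^2-\|Sp_k-2p_1\|^2\ge h_k^2-(h_k+\varepsilon-2)^2-8R^2\ge(2-\varepsilon)\varepsilon-8R^2>0.$$
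So $T$ is nonexpansive on this finite set, and we extend it by Lemma 2.2. Clearly $d\le3$ and $e_0\le3$.

*The parameters.* Take $\alpha_0=0$, which gives $x_1=p_1$ and $z_1=2p_1$. Write
$$v_k=UG_k/\|G_k\|,\qquad u_k=Sp_k-z_{2k-1}.$$
We choose the parameters inductively so that
$$x_{2k-1}=p_k,\qquad\|u_k\|>r,\qquad\langle u_k,v_k\rangle\ge0\qquad(k\le K).\tag{14}$$
For $k=1$ we have $\|u_1\|=1+o(1)$ and, because $G_1\perp p_1$,
$$\langle u_1,UG_1\rangle=\varepsilon(\varepsilon-\nu_1)-2R^2\operatorname{Re}\big((e^{i\omega}-1)\zeta_1\big)>0.$$

Given (14), choose $\alpha_{2k-1}=r/\|u_k\|$. By (1), $p_k\in C_{2k-1}$, so $x_{2k}=p_k$. The vector $\bar u_k=Sp_k-z_{2k}=\alpha_{2k-1}u_k$ has norm $r$. Put $c_k=\langle\bar u_k,v_k\rangle\in[0,r]$.

If $k<K$, choose
$$\alpha_{2k}=1-\frac{2\ell_k^2}{\beta_kr^2}\in(0,1).$$
Then (1) becomes
$$C_{2k}=\{z:\langle Sp_k-p_k,z-p_k\rangle\ge\ell_k^2/\beta_k\}.$$
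The point $p_{k+1}=(1-\beta_k\nu_k)p_k+\beta_k(Sp_k-p_k)$ lies on the boundaries of $C_{2k}$ and $Q_{2k}$, and both coefficients are positive. By Lemma 2.1, $x_{2k+1}=p_{k+1}$.

Furthermore, $u_{k+1}=\alpha_{2k}\bar u_k+\ell_kv_k$. Since $c_k\ge0$ and $\beta_k\ge4$,
$$\|u_{k+1}\|^2\ge\alpha_{2k}^2r^2+\ell_k^2>r^2-4\ell_k^2/\beta_k+\ell_k^2\ge r^2.$$
On the other hand, $\|u_{k+1}\|\le r+\ell_k=(1+o(1))\varepsilon$. From
$$G_{k+1}-G_k=(U-I-\nu_{k+1}I)(p_{k+1}-p_k)-(\nu_{k+1}-\nu_k)p_k$$
we get $\|G_{k+1}-G_k\|\le(1+o(1))\omega\ell_k$. Hence $\|v_{k+1}-v_k\|\le(2+o(1))\ell_k/R$, and
$$\langle u_{k+1},v_{k+1}\rangle\ge\alpha_{2k}c_k+\ell_k-\|u_{k+1}\|\,\|v_{k+1}-v_k\|\ge\alpha_{2k}c_k+\ell_k/3.\tag{15}$$
This proves (14) for $k+1$.

*The lower bound.* Since $c_k\le2\varepsilon$ and $\|u_{k+1}\|\le2\varepsilon$, (15) gives
$$c_{k+1}=\alpha_{2k+1}\langle u_{k+1},v_{k+1}\rangle\ge c_k+\ell_k/3-2\varepsilon(\lambda_{2k}+\lambda_{2k+1}).$$
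Take $N=2K$; the later parameters are irrelevant. Summing over $k<K$ and using (13), we obtain
$$2\varepsilon\Lambda_N\ge\tfrac1{22}\varepsilon^{-3/2}-2\varepsilon.$$
Thus $\Lambda_N\ge\varepsilon^{-5/2}/50$ for small $\varepsilon$. Finally, $r_0\ge2$ and $r_n=r\ge\varepsilon$ for $1\le n\le N$. □

The last example uses a path through successive coordinate planes of $\ell^2$, a device familiar from the counterexamples of Genel and Lindenstrauss [2] and Hundal [16].

**Example 4.3** *Suppose that $\sum\lambda_n=\infty$ and that condition* (b) *of Theorem 3.2 fails. Then there is a continuous quasi-nonexpansive $T$ on $\mathbb R\times\ell^2$, with $I-T$ demiclosed at zero, for which $\{x_n\}$ has no strongly convergent subsequence.*

*Proof* Let (b) fail for $\eta$. Divide $\{1,2,\dots\}$ into consecutive intervals $I_1,I_2,\dots$, each as short as possible subject to $\prod_{k\in I_j}\alpha_k\le\eta$. Then $\sum1/|I_j|<\infty$. Also $\alpha_n>\eta$ for all large $n$, since otherwise singletons would satisfy (b) for this $\eta$. By minimality, $\prod_{k\in I_j}\alpha_k\ge\eta^2$ for all large $j$.

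*The orbit.* Let $\{f_j\}$ be the standard basis of $\ell^2$. For $n=\min I_j+i$ with $0\le i<|I_j|$, put
$$w_n=\cos\frac{\pi i}{2|I_j|}\,f_j+\sin\frac{\pi i}{2|I_j|}\,f_{j+1}.$$
Then $w_{n+1}\ne w_n$ and $\sum\|w_{n+1}-w_n\|^2<\infty$. For a small $\theta\in(0,1/2)$, define the unit vectors $\xi_n=(\sqrt{1-\theta^2},\theta w_n)$. They satisfy
$$\langle\xi_k,\xi_n\rangle=1-\tfrac12\theta^2\|w_k-w_n\|^2\ge1-\theta^2.$$
Prescribe $x_n=\rho_n\xi_n$ for $n\ge1$, where $\rho_1=1$ and $\rho_{n+1}=\rho_n/\langle\xi_n,\xi_{n+1}\rangle$. Then $x_{n+1}-x_n\perp x_n$. Uniformly in $n\ge1$,
$$1\le\rho_n=1+O(\theta^2),\qquad\theta\|w_{n+1}-w_n\|\le s_n=O(\theta).$$

Define recursively $y_n=x_{n+1}+\sigma_n\xi_{n+1}$ and $z_{n+1}=\alpha_nz_n+\lambda_ny_n$, where $\sigma_n$ is the positive root of
$$\sigma_n^2=s_n^2+\alpha_n\big((\sigma_n-a_n)^2+\delta_n^2\big),\tag{16}$$
$$a_n=\langle z_n-x_{n+1},\xi_{n+1}\rangle,\qquad\delta_n=\mathrm{dist}(z_n,\mathbb R\xi_{n+1}).$$
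This root exists because $\alpha_n<1$ and $s_n>0$.

If $Tx_n=y_n$, then (16) says that $x_{n+1}$ lies on the boundary of $C_n$. For $n\ge1$ it also lies on the boundary of $Q_n$. It is a positive multiple of $x_n+(y_n-x_n)$. By Lemma 2.1, Algorithm 2 therefore generates the prescribed sequence for any $T$ with $Tx_n=y_n$ for all $n$.

For $n=0$, (16) gives $z_1=2\xi_1$. Hence, for $n\ge1$, $z_n$ is a nonnegative combination of $\xi_1,\dots,\xi_n$. The sum $Z_n$ of its coefficients is a convex combination of $2,\|y_1\|,\dots,\|y_{n-1}\|$. In particular, $Z_n\ge1$.

*A lower bound for $\sigma_n$.* Let $n$ be large, $n+1\in I_j$ and $m=\max I_{j-2}$. Then $A_{m,n}\ge\eta^5$. The unit vector $\psi=(\theta,-\sqrt{1-\theta^2}\,w_{n+1})$ satisfies
$$\langle\psi,\xi_k\rangle=\theta\sqrt{1-\theta^2}\,(1-\langle w_k,w_{n+1}\rangle)\ge0.$$
This quantity vanishes for $k=n+1$ and is at least $\theta/2$ for $k\le m$. By (2),
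$$\delta_n\ge\langle\psi,z_n\rangle\ge A_{m,n}\langle\psi,z_m\rangle\ge\eta^5\theta/2.$$
So $\sigma_n\ge\eta^6\theta/2$ by (16). For the finitely many remaining $n$, use $\sigma_n\ge s_n$. We conclude that $\sigma_n\ge c\theta$ for all $n$, with $c\in(0,1)$ independent of $\theta$.

*An upper bound for $y_n$.* We show by induction that $\|y_n\|\le3$ for $n\ge1$, if $\theta$ is small. If this holds for the earlier indices, then $1+c\theta\le Z_n\le3$. Hence
$$c\theta/2\le Z_n(1-\theta^2)-\rho_{n+1}\le a_n\le2,\qquad\delta_n\le6\theta.$$
By (16),
$$\sigma_n\le\frac{a_n}2+\frac{s_n^2+\delta_n^2}{2a_n}\le1+O(\theta),$$
and so $\|y_n\|=\rho_{n+1}+\sigma_n\le3$. Fix such a $\theta$.

*The mapping.* The $y_n$ are bounded, and the first coordinate of $y_n-x_n$ is at least $c\theta/2$. For $q=(M,0)$ with $M>\sup\|y_n\|$ large enough, we therefore have $\|y_n-q\|<\|x_n-q\|$ for all $n$.

The points $x_n$ are distinct and have no strongly convergent subsequence. Choose pairwise disjoint closed balls $B_n$ with centers $x_n$ and radii $\varepsilon_n\le c\theta/4$, $\varepsilon_n\to0$, such that $\|y_n-q\|\le\|x-q\|$ on $B_n$. This family is locally finite. Define
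$$Tx=\begin{cases}q+\big(1-\|x-x_n\|/\varepsilon_n\big)(y_n-q),&x\in B_n,\\ q,&x\notin\bigcup_nB_n.\end{cases}$$
Then $T$ is continuous, $Tx_n=y_n$, and $\|Tx-q\|\le\|x-q\|$ for all $x$. On each $B_n$, the first coordinate of $Tx-x$ is at least $c\theta/4$. Thus $u_k-Tu_k\to0$ forces $u_k\to q$. It follows that $\mathrm{Fix}(T)=\{q\}$, that $T$ is quasi-nonexpansive, and that $I-T$ is demiclosed at zero. □
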